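# The Moreau Envelope Governs the Price of Adapting an LQR Meta-Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what it costs to deploy a Linear Quadratic Regulator (LQR) meta-policy on an unseen realization of an uncertain linear system, along one trajectory, when the meta-policy may fail to stabilize it. We show that the worst-case cost is exponential in the normalized Moreau envelope gap $\mathcal E$ of the meta-policy and independent of the state dimension. If the input matrix is known and has full row rank, the optimal cost is $\mathrm e^{\mathcal E/\mathrm e}$ up to polynomial factors. It is attained by the classical least-squares self-tuning regulator centered at the meta-policy. If both system matrices are unknown and there are $m$ inputs, the logarithm of the optimal cost is $\min\{m,\mathcal E\}$ up to polylogarithmic factors. Both guarantees allow adversarial disturbances. We also bound the cost on a new realization by the expected training value of the envelope.

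## I. Introduction

A controller for an uncertain system is designed from the realizations seen so far, and is then deployed on a different one. Meta-learning prepares for this by computing a gain from which adaptation should be cheap.

For the LQR, such gains have been computed by combining policy gradients [1] with Model-Agnostic Meta-Learning (MAML) [2] or with Moreau envelopes [3]. The latter approach, due to Aravind, Toghani, and Uribe, builds on [4]. Its analysis concerns stationarity of the training objective, and its benefit on new realizations is shown numerically. These works, like the multitask analyses [5], [6], study gains that stabilize the systems under consideration.

A new realization need not be stabilized by the meta-policy. Its LQR cost is then infinite and no policy gradient exists. The Moreau envelope, however, remains finite. This raises the question of whether its value says anything about the cost of recovering.

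Existing bounds for learning to stabilize do not measure the quality of an initial gain. Black-box control has a worst-case cost exponential in the state dimension $n$ [7], and the $\ell_2$-gain obtained in [8] for fully actuated systems is exponential in $n$ as well. The bounds in [9], [10] are exponential in the number of unstable modes and require spectral separation. The dimension-free regret bounds of [11] start from a stabilizing gain. Classical adaptive analyses [12] use the distance to a prescribed model-matching gain, which can grow with $n$ even if the initial gain is optimal. See [13] for recent high-dimensional adaptive laws based on mirror descent.

*Our main result is that the Moreau envelope gap is the exponent of the price of adaptation.* Let $\mathcal E$ be the normalized gap defined in (4), and let $J$ bound the norms of the system matrices, the Riccati solution, and the meta-policy. We prove the following.

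1. If $B$ is known and has a right inverse of norm at most $J$, the self-tuning regulator [14] centered at the meta-policy costs at most $\mathrm{poly}(J,\mathcal E)\,\mathrm e^{\mathcal E/\mathrm e}$. No dimension appears. The proof relates the transient to the Mahler measure of the meta-policy's closed loop.
2. For unknown $A$ and $B$ and arbitrary actuation, a randomized controller has $\ell_2$-gain $\exp(\min\{m,1+\mathcal E\}\,\mathrm{polylog}(mJ))$. No spectral assumption is needed.
3. The constant $1/\mathrm e$ is optimal, and the second exponent is optimal up to its polylogarithmic factor.
4. The expected training value of the envelope bounds the price on an independent realization. The realizations need not have a common stabilizing gain.

Section II sets up the problem and gives the two algorithms. Section III proves the upper bounds. Section IV constructs the worst-case systems, and Section V concludes.

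**Notation:** We write $|x|$ for the Euclidean norm and $|x|_S^2=x^\top Sx$. The symbol $\|\cdot\|$ is the spectral norm of a matrix or the $\ell_2$ norm of a sequence, and $\|\cdot\|_F$ is the Frobenius norm. The pseudoinverse is $B^+$, the positive part of a symmetric matrix is $(\cdot)_+$, and $[X;Y]$ is vertical stacking. Standard basis vectors are $e_i$, Euler's number is $\mathrm e$, and $c$ denotes absolute constants.

## II. Problem Formulation and Algorithms

We first recall the LQR problem for one realization. We then define the envelope gap and describe the controllers.

### A. Preliminaries

A realization is a stabilizable system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m. \tag{1}$$
The disturbance $w$ is an arbitrary square-summable sequence; the model in [3] has $w=0$. Put $\Theta=[A\ B]$ and $z_t=[x_t;u_t]$. We take positive definite cost matrices and use coordinates in which both are the identity. The cost of a trajectory is then $\|z\|^2$.

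Let $P\succeq I$ be the stabilizing Riccati solution, $H=I+B^\top PB$, and $K^*=H^{-1}B^\top PA$. For all $z=[x;u]$,
$$|z|^2+|\Theta z|_P^2=|x|_P^2+|u+K^*x|_H^2. \tag{2}$$

For $\beta\in(0,1]$, let $P_\beta$ and $K_\beta$ be the corresponding objects for $(\beta A,\beta B)$, and put $F_\beta=\beta(A-BK_\beta)$. Scaling an optimal trajectory by $\beta^t$ shows $P_\beta\preceq P$. If $\|P\|\le J$, then (2) shows that $|x|^2_{P_\beta}$ contracts by a factor $1-1/J$ under $F_\beta$. Therefore
$$\sum_{s\ge t}\big|[I;-K_\beta]F_\beta^sx\big|^2\le J\mathrm e^{-t/J}|x|^2,\qquad \sum_{t\ge0}\big\|[I;-K_\beta]F_\beta^t\big\|\le3J^{3/2}. \tag{3}$$

### B. Moreau Envelope-based Adaptation

Let $C(K)$ be the expected cost of $u=-Kx$ when $w=0$ and $\mathbb E[x_0x_0^\top]\succeq I$. For a meta-policy $K_0$ and $\lambda>0$, the envelope used in [3] is
$$C_\lambda(K_0)=\inf_{K\text{ stabilizing}}\ C(K)+\tfrac\lambda2\|K-K_0\|_F^2 .$$
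We define the *normalized envelope gap* as
$$\mathcal E=\|H\|\Big(\|H^{-1}\|+\frac2\lambda\Big)\big(C_\lambda(K_0)-C(K^*)\big). \tag{4}$$

An adaptive controller is given $K_0$ and chooses $u_t$ from $x_0,\dots,x_t$. It cannot reset the state. Its *price of adaptation* is the cost $\|z\|^2$ relative to $|x_0|^2+\|w\|^2$.

Our first controller takes a proximal step from $K_0$ on the observed one-step error.

> **Algorithm 1** (Self-tuning from the meta-policy)
>
> **Data:** $K_0$, the matrix $B$ of full row rank, and $\rho>0$.
>
> At each time $t$, compute
> $$\hat F_t=\arg\min_{F}\ \sum_{s<t}\big|x_{s+1}-B(u_s+K_0x_s)-Fx_s\big|^2+\rho^2\|F\|_F^2$$
> and apply $u_t=-(K_0+B^+\hat F_t)x_t$.

When $B$ is unknown, the inputs must be probed. Our second controller keeps $K_0$ in the loop and probes only a random subspace whose dimension is set by the envelope gap.

> **Algorithm 2** (Sketched adaptation)
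>
> **Data:** $K_0$, bounds $J$ and $E$, and $\delta\in(0,1/2]$.
>
> 1. Set $r=\lceil4096\,E\ln(24J^2/\delta)\rceil$ and $\chi=mJ/\delta$.
> 2. If $r\ge m$, run Anneal$(m,J)$ on (1).
> 3. Otherwise, draw $G\in\mathbb R^{m\times r}$ with independent standard Gaussian entries. Apply $u_t=-K_0x_t+G\tilde u_t$, and run Anneal$(r,\chi^{17})$ with $\tilde u$ as the input.

The routine Anneal combines geometrically growing probes [7], restarts [8], discount annealing [15], and pessimism about poorly observed directions [16]. From recorded transitions and a scale $\rho>0$, it forms
$$\Phi=\rho^2I+\sum_tz_tz_t^\top,\qquad \hat\Theta=\Big(\sum_tx_{t+1}z_t^\top\Big)\Phi^{-1},\qquad \mathcal N=\rho^2\Phi^{-1}\preceq I.$$
It then solves an auxiliary LQR problem with an extra input $\nu$:
$$\hat v(x)=\min_{u,\nu}\sum_{t\ge0}\Big(|z_t|^2+J^{13}\big(|z_t|_{\mathcal N}^2+|\nu_t|^2\big)\Big),\quad x_{t+1}=\beta\hat\Theta z_t+\nu_t,\quad x_0=x. \tag{5}$$
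This problem is fully actuated, so one Riccati equation solves it. Its optimal policy has $u=-Lx$, and only $L$ is retained.

> **Routine** Anneal$(m,J)$
>
> Set $M=J^{180}$, $\bar s=\lceil\log_2(52J\ln J)\rceil$, and $\Gamma_0=M^{2(m+1)(\bar s+1)+1}$. Set $T_s=2^s$, $\beta_s=J^{-26/T_s}$ for $s<\bar s$, and $\beta_{\bar s}=1$. A *round* consists of the following steps.
>
> 1. Set $\rho\gets|x|$. If $\rho=0$, apply $u=0$ once and start a new round. Otherwise, erase the data and set $L\gets0$, $a\gets\rho$.
> 2. For each stage $s=0,\dots,\bar s$:
>    - For $i=1,\dots,m$, apply $u=-Lx$ for $T_s$ steps, adding $aM^ie_i$ to the first of these inputs.
>    - Recompute $L$ from (5) with $\beta=\beta_s$, and set $a\gets aM^{m+1}$.
> 3. Apply $u=-Lx$ from then on.
>
> Whenever the next step would raise the cost of the round above $\Gamma_0\rho^2$, start a new round from the current state instead.

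We have not optimized any numerical constant other than the rate $1/\mathrm e$.

## III. Adaptation Analysis

We begin with the assumptions and the auxiliary results. They lead to Theorem 1 for Algorithm 1 and Theorem 2 for Algorithm 2.

**Assumption 1** (Bounded realization). For some $J\ge100$, the norms $\|\Theta\|$, $\|P\|$, and $\|K_0\|$ are at most $J$.

**Assumption 2** (Bounded envelope gap). For some $E\ge1$, we have $\mathcal E\le E$.

Neither assumption requires $K_0$ to be stabilizing. The envelope enters the upper bounds only through the first inequality of the next lemma. Throughout, $\Delta=K^*-K_0$.

**Lemma 1** (Gap and distance).
$$\|H\|\,\|\Delta\|_F^2\ \le\ \mathcal E\ \le\ \big(1+\tfrac\lambda2\|H^{-1}\|\big)\|H\|\,\|\Delta\|_F^2 .$$

*Proof.* Sum (2) along the trajectory of a stabilizing $K$ and keep the term at time zero. This gives $C(K)-C(K^*)\ge\|K-K^*\|_F^2/\|H^{-1}\|$. Adding the proximal term and minimizing over all matrices $K$ gives
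$$C_\lambda(K_0)-C(K^*)\ge\frac{\|\Delta\|_F^2}{\|H^{-1}\|+2/\lambda}.$$
For the second inequality, take $K=K^*$ in the envelope. ∎

The next result is the core of the exact bound. It shows that Algorithm 1 pays only for the volume expansion of $A-BK_0$, measured in a metric that the algorithm does not need to know. Products of singular values play a similar role for Krylov methods [17]. Here we construct a Krylov structure for the regularized and disturbed closed loop.

**Proposition 1** (Volume bound for self-tuning). Let $F=A-BK_0$. Suppose that $S\succeq I$ and $\Omega\succeq0$ satisfy
$$F^\top SF-S\preceq\Omega-3I. \tag{6}$$
Put $\mathcal D=\det(I+S^{-1}\Omega)$ and let $\kappa\ge\max\{2,\|S\|,\|F\|\}$. If $|x_0|\le\rho$ and $2\kappa^4\|w\|^2\le\rho^2$, then Algorithm 1 gives
$$\|x\|^2\le50\,\kappa^7\rho^2\,\mathcal D\ln(5\kappa\mathcal D).$$

*Proof.* The closed loop is $x_{t+1}=(F-\hat F_t)x_t+w_t$.

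*Step 1: a lifted recursion.* Fix a horizon $T$. In $\mathbb R^n\oplus\mathbb R^{T+1}$, define $\xi_t=[x_t;\rho e_t]$ for $0\le t\le T$. Let $\Pi_t$ be the orthogonal projector onto $\mathcal K_t=\mathrm{span}\{\xi_0,\dots,\xi_{t-1}\}$. Write
$$(I-\Pi_t)\xi_t=d_tq_t,\qquad |q_t|=1,\quad d_t>0.$$
The $q_t$ are orthonormal, and the fresh coordinate $\rho e_t$ ensures $d_t\ge\rho$.

Define $W$ by $We_t=w_t/\rho$ for $t<T$ and $We_T=0$. Then $[F\ W]\xi_t=Fx_t+w_t$ for $t<T$. Let $X$ and $Y$ have columns $x_s$ and $Fx_s+w_s$, respectively, for $s<t$. The ridge regression formula gives
$$\hat F_tx_t=Y(X^\top X+\rho^2I)^{-1}X^\top x_t=[F\ W]\,\Pi_t\xi_t .$$
Consequently,
$$x_{t+1}=d_t\,[F\ W]\,q_t. \tag{7}$$
Set $\mathcal T=\sum_{t<T}(\rho/d_t)\,e_{t+1}q_t^\top$, which has norm at most one. Let $\mathcal A$ be the square matrix with upper block $[F\ W]$ and lower block $\mathcal T$. Then
$$\xi_{t+1}=\mathcal A(I-\Pi_t)\xi_t\qquad(t<T). \tag{8}$$

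*Step 2: volumes.* Measure volumes in the metric $\mathcal S=\mathrm{diag}(S,I)\succeq I$. Fix $1\le t\le T$. Let the columns of $U$ be an $\mathcal S$-orthonormal basis of $\mathcal K_t$, and put $N=U^\top\mathcal A^\top\mathcal S\mathcal AU$.

By (8), the matrix $[\xi_1\cdots\xi_t]$ equals $\mathcal A[\xi_0\cdots\xi_{t-1}]$ times a unit triangular matrix. The $\mathcal S$-distance from $\xi_t$ to $\mathcal K_t$ is at least $d_t$. Hence
$$
\begin{aligned}
d_t\,\mathrm{vol}(\xi_0,\dots,\xi_{t-1})&\le\mathrm{vol}(\xi_0,\dots,\xi_t)\le|\xi_0|_{\mathcal S}\,\mathrm{vol}(\xi_1,\dots,\xi_t)\\
&=|\xi_0|_{\mathcal S}\sqrt{\det N}\ \mathrm{vol}(\xi_0,\dots,\xi_{t-1}).
\end{aligned}
$$
Thus $N\succ0$ and
$$d_t^2\le(\kappa+1)\rho^2\det N. \tag{9}$$

*Step 3: dissipation.* For $\eta=[x;y]$, we have $|\mathcal T\eta|^2\le|x|^2+|y|^2$ and
$$|Fx+Wy|_S^2\le|Fx|_S^2+|x|^2+2\kappa^4|Wy|^2.$$
Together with (6), these give
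$$|\mathcal A\eta|_{\mathcal S}^2+|x|^2\le|\eta|_{\mathcal S}^2+\eta^\top\mathcal G\eta,\qquad \mathcal G=\mathrm{diag}(\Omega,\,2\kappa^4W^\top W).$$
Let $U_1$ consist of the first $n$ rows of $U$. Since $UU^\top\preceq\mathcal S^{-1}$ and $2\kappa^4\|W\|_F^2\le1$,
$$\det(N+U_1^\top U_1)\le\det(I+U^\top\mathcal GU)\le\det(I+\mathcal S^{-1}\mathcal G)\le\mathrm e\,\mathcal D.$$
Also $\|N\|\le\kappa(\kappa^2+1)+1\le2\kappa^3$ and $\|U_1\|\le1$. Using $\ln(1+s)\ge s/2$ on $[0,1]$, the left side is at least $\det N\cdot\exp(\|U_1\|_F^2/(4\kappa^3))$. With (9),
$$d_t^2\exp\big(\|U_1\|_F^2/(4\kappa^3)\big)\le5\kappa\rho^2\mathcal D. \tag{10}$$

*Step 4: summation.* By (10), $d_t^2\le5\kappa\rho^2\mathcal D$, and this is also true for $t=0$. Taking $t=T$ in (10) and using $d_T\ge\rho$ gives $\|U_1\|_F^2\le4\kappa^3\ln(5\kappa\mathcal D)$.

Write $Q=[q_0\cdots q_{T-1}]=UR$. Then $R^\top R=Q^\top\mathcal SQ\preceq\kappa I$, so
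$$\|[F\ W]Q\|_F^2\le2\kappa^3\|U_1\|_F^2+2\|W\|_F^2\le9\kappa^6\ln(5\kappa\mathcal D).$$
Sum the squared norms in (7), add $|x_0|^2$, and let $T\to\infty$. ∎

**Remark 1.** The factor $\mathcal D$ can be brought arbitrarily close to $\prod_i\max\{1,|\lambda_i(F)|^2\}$, the squared Mahler measure of $F$, at the expense of a larger $\kappa$. To see this, use a scaled real Jordan basis to choose a metric in which the singular values of $F$ approximate the $|\lambda_i(F)|$. Let $S$ be a large multiple of that metric, and set
$$S^{-1/2}\Omega S^{-1/2}=\big(S^{-1/2}(F^\top SF+3I)S^{-1/2}-I\big)_+.$$
The Mahler measure also determines the minimal data rate for stabilization [18].

We turn to unknown $B$. The next lemma shows that about $E$ random input directions suffice to repair the meta-policy. Its determinant expansion is in the spirit of [19]. We use two standard facts.

- A $k\times r$ standard Gaussian matrix with $k\le r$ has $\sigma_{\min}\ge\sqrt r-\sqrt k-t$ with probability at least $1-\mathrm e^{-t^2/2}$ [20].
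- A homogeneous multilinear polynomial $f$ of degree $j$ in independent standard Gaussians satisfies $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|_{L^2}$ for $p\ge2$ [21, Ch. 5].

**Lemma 2** (A small gap permits a small sketch). Let Assumptions 1 and 2 hold, and suppose $r<m$ in Algorithm 2. With probability at least $1-\delta$, we have $\|G\|\le\chi$, the pair $(A-BK_0,BG)$ is stabilizable, and both $[A-BK_0\ \ BG]$ and the pair's Riccati solution have norm at most $\chi^{17}$.

*Proof.* Put $h=\|H\|$. By Lemma 1, $h\|\Delta\|_F^2\le E$.

*Step 1: discard small corrections.* Split the singular value decomposition of $\Delta$ at the level $1/(2\sqrt h)$. This gives $\Delta=\Delta_0+UY$, where $\|\Delta_0\|\le1/(2\sqrt h)$, $\|Y\|_F\le\|\Delta\|_F$, and $U$ has $k\le4E$ orthonormal columns.

Let $R(\zeta)=(I-\zeta(A-BK^*))^{-1}$. For $|\zeta|\le1$, (3) gives $\|R(\zeta)\|\le3J^{3/2}$. Summing (2) from the zero state shows that the map from $u+K^*x$ to $x$ has $\ell_2$-gain at most $\sqrt h$. Hence $\|R(\zeta)B\|\le\sqrt h$ on the same disc.

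Set $A'=A-B(K_0+UY)$ and $R'(\zeta)=(I-\zeta A')^{-1}$. Since $R'=(I-\zeta RB\Delta_0)^{-1}R$, we have $\|R'\|\le J^2$ and $\|R'B\|\le2\sqrt h$ on the closed unit disc. For $\zeta=s\zeta_0$ with $|\zeta_0|=1$ and $1\le s\le\varrho:=1+1/(2J^2)$,
$$\zeta R'(\zeta)=\zeta_0\big(I-(1-s^{-1})R'(\zeta_0)\big)^{-1}R'(\zeta_0).$$
Thus $R'$ is analytic and $\|\zeta R'(\zeta)B\|\le4\sqrt h$ for $|\zeta|\le\varrho$.

*Step 2: a gain for the sketched system.* If $k=0$, take $\tilde K=0$ below. Otherwise, since $r\ge16k$, we have $\sigma_{\min}(U^\top G)\ge\sqrt r/2$ except with probability $\mathrm e^{-r/32}\le\delta/4$. Condition on such a value of $U^\top G$, and set $\tilde K=(U^\top G)^+Y$. Then $\|\tilde K\|_F^2\le4E/(hr)\le1$.

With $B_\perp=B(I-UU^\top)$, the resulting closed loop is
$$A''=A-BK_0-BG\tilde K=A'-B_\perp G\tilde K.$$
Put $N(\zeta)=\zeta\tilde KR'(\zeta)B_\perp$ and $f(\zeta)=\det(I_r+N(\zeta)G)$. Then
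$$\det(I-\zeta A'')=\det(I-\zeta A')\,f(\zeta).$$
For $|\zeta|\le\varrho$ and $p=\ln(24J^2/\delta)$,
$$\|N(\zeta)\|_F^2\le\theta:=64E/r\le1/(64p).$$
The matrix $(I-UU^\top)G$ is independent of $U^\top G$. So, conditionally, $N(\cdot)G$ has the law of $N(\cdot)\Xi$ with $\Xi$ standard Gaussian.

*Step 3: moments of minors.* Fix $\zeta$. By the Cauchy–Binet formula, a $j\times j$ minor of $N\Xi$ with row set $\mathcal I$ has second moment
$$j!\det(NN^*)_{\mathcal I,\mathcal I}\le j!\prod_{i\in\mathcal I}(NN^*)_{ii}.$$
Minors with different column sets are orthogonal in $L^2$. Hence a signed sum of $j\times j$ minors with distinct row sets and distinct column sets has second moment at most $\theta^j$.

The degree-$j$ part of $\det(I+N\Xi)$ is such a sum. So is the degree-$j$ part of every cofactor of $I+N\Xi$. Therefore
$$\|f(\zeta)-1\|_{L^p}\le\sum_{j\ge1}(p\theta)^{j/2}\le\tfrac17,\qquad \mathbb E\,\|\mathrm{adj}(I+N(\zeta)G)\|_F^2\le2r^2 .$$

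*Step 4: uniformity.* The functions $|f-1|^p$ and $\|\mathrm{adj}(I+NG)\|_F^2$ are subharmonic. By the Poisson formula, their suprema on the unit disc are at most $(\varrho+1)/(\varrho-1)\le6J^2$ times their averages on $|\zeta|=\varrho$. Markov's inequality shows that each of the following fails with probability at most $\delta/4$:
$$\sup_{|\zeta|\le1}|f-1|\le\tfrac12,\qquad \sup_{|\zeta|\le1}\|\mathrm{adj}(I+NG)\|_F^2\le48r^2J^2/\delta.$$
Likewise, $\|G\|_F^2\le4mr/\delta$ fails with unconditional probability at most $\delta/4$.

When all four events hold, $A''$ is Schur, $\|G\|\le\chi$, and $\|(I+NG)^{-1}\|\le14\chi$ on the unit disc. There,
$$(I-\zeta A'')^{-1}=R'-\zeta R'B_\perp G(I+NG)^{-1}\tilde KR'$$
has norm at most $\chi^8$. By Parseval's identity, the gain $\tilde K$ costs at most $2\chi^{16}|x_0|^2$ on the sketched system, which bounds its Riccati solution. Finally, $\|[A-BK_0\ \ BG]\|\le\chi^3$. ∎

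It remains to analyze Anneal. In Lemmas 3 and 4 we assume $\|\Theta\|,\|P\|\le J$ and $J\ge100$. We also assume that the disturbance energy in the current round is at most $\rho^2$.

If $Z$ and $W$ collect the recorded $z_t$ and $w_t$ as columns, then $\hat\Theta-\Theta=[W\ \ -\rho\Theta]\,[Z\ \ \rho I]^\top\Phi^{-1}$. Hence, for every $z$,
$$|(\hat\Theta-\Theta)z|\le2J|z|_{\mathcal N}. \tag{11}$$
We say that the data *cover* $\beta$ if every square-summable solution of $x_{t+1}=\beta\Theta z_t$ with $x_0=0$ satisfies
$$\sum_t|z_t|^2_{\mathcal N}\le J^{-44}\|z\|^2.$$
One stage of probing yields coverage, however large $n$ is.

**Lemma 3** (Probing gives coverage). Consider a stage with blocks of length $T\le J^3$ that starts from a state of norm at most $a$, where $a\ge\rho$. Suppose that $\|[I;-L]\|\le J^8$ and $\|(A-BL)^t\|\le J^{65}$ for $t\le T$. Then the stage costs at most $(aM^{m+1})^2$ and ends in a state of norm at most $aM^{m+1}$. Moreover, the data cover every $\beta\in(0,1]$ with $\beta^T\mathrm e^{-T/(2J)}\le J^{-26}$.

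*Proof.* Put $F=A-BL$, and let block $i$ start at time $t_i$. Let $X_j$ and $Z_j$ have $i$th columns $x_{t_i+j}/(aM^i)$ and $z_{t_i+j}/(aM^i)$. For $1\le j\le T$,
$$X_j=F^jX_0+F^{j-1}B+D_j,\qquad\|D_j\|_F\le J^{65}\sqrt T/M\le J^{67}/M,$$
where $D_j$ is the contribution of the disturbance.

The first column of $X_0$ has norm at most $1/M$, and the others are columns of $X_T/M$. Thus $M\|X_0\|\le2+J^{65}\|X_0\|+J^{66}$, so $\|X_0\|\le J^{67}/M$. It follows that $\|X_j\|\le2J^{66}$ and $\|Z_j\|\le J^{75}$. These give the bounds on the cost and the final state.

Let $\bar Z_0=[0;I]$ and $\bar Z_j=[I;-L]F^{j-1}B$ for $j\ge1$. For $j<T$, we have $\|Z_j-\bar Z_j\|\le2J^{140}/M$. Since $\Phi\succeq(aM)^2Z_jZ_j^\top$, we also have $\|\mathcal N^{1/2}Z_j\|\le1/M$. Therefore $\|\mathcal N^{1/2}\bar Z_j\|\le3J^{-40}$.

Define $\Psi_j$ as $\bar Z_j$, but with $K^*$ in place of $L$. By (3), $\sum_j\|\Psi_j\|\le J^3$. Expressing this response through the loop closed by $L$ gives
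$$\Psi_j=\sum_{i\le j}\bar Z_{j-i}\,[L\ I]\,\Psi_i .$$
Hence $\|\mathcal N^{1/2}\Psi_j\|\le3J^{-29}$ for $j<T$. Using (3) for $j\ge T$,
$$\sum_{j\ge0}\beta^j\|\mathcal N^{1/2}\Psi_j\|\le3J^{-26}+J^3\beta^T\mathrm e^{-T/(2J)}\le2J^{-23}.$$
Every trajectory in the definition of coverage satisfies $z_t=\sum_j\beta^j\Psi_jv_{t-j}$, where $v_t=[K^*\ I]z_t$ and $\|v\|\le\sqrt J\|z\|$. Young's convolution inequality completes the proof. ∎

Coverage concerns only trajectories that start from zero. Pessimism converts it into stability from every initial state.

**Lemma 4** (Coverage gives a stabilizing gain). If the data cover $\beta$, the gain $L$ from (5) satisfies
$$\|[I;-L]\|\le J^8,\qquad\sum_{t\ge0}\beta^t\|(A-BL)^t\|\le J^{13}.$$

*Proof.* By (11), $\|\hat\Theta\|\le3J$. Taking $u=0$ and cancelling the state with $\nu_0$ gives $\hat v(x)\le10J^{15}|x|^2$. This proves the first claim. It also gives $\|\Lambda\|\le J^8$ for $\Lambda=L-K_\beta$.

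Let $z^*$ be the optimal trajectory of $(\beta A,\beta B)$ from $x$, and put $\phi(x)=\sum_t|z^*_t|^2_{\mathcal N}$. It is feasible in (5) with $\nu_t=\beta(\Theta-\hat\Theta)z_t^*$. By (11),
$$\hat v(x)\le|x|^2_{P_\beta}+5J^{15}\phi(x).$$

Conversely, let $(z,\nu)$ be optimal in (5), and put $\pi=\sum_t(|z_t|^2_{\mathcal N}+|\nu_t|^2)$. Then $z$ is a trajectory of $(\beta A,\beta B)$ with disturbance $\nu+\beta(\hat\Theta-\Theta)z$, whose energy is at most $5J^2\pi$.

Let $z'$ be the response to this disturbance from the zero state under $K_\beta$. By (3), $\|z'\|^2\le45J^5\pi$. The trajectory $z-z'$ is undisturbed and starts at $[x;-Lx]$. The discounted version of (2) and the Cauchy–Schwarz inequality give
$$|x|_{P_\beta}^2+|\Lambda x|^2\le\|z-z'\|^2\le(1+45J^{-8})\,\hat v(x).$$
Combining the two estimates,
$$|\Lambda x|^2\le45J^{-7}|x|^2+10J^{15}\phi(x). \tag{12}$$

Take $x=F_\beta^j\beta By$ with $|y|=1$. By (3), both $|x|^2$ and $\phi(x)$ are at most $J^3\mathrm e^{-j/J}$. The trajectory $z^*$ from $x$ is a tail of a trajectory from zero with energy at most $2J^3$. Coverage therefore gives $\phi(x)\le2J^{-41}$.

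Inserting the geometric mean of the two bounds on $\phi$ into (12) yields $|\Lambda x|\le8J^{-2}\mathrm e^{-j/(4J)}$. Thus
$$\sum_{j\ge0}\|\Lambda F_\beta^j\beta B\|\le40/J\le\tfrac12 .$$

Finally, $F_L=\beta(A-BL)$ satisfies
$$F_L^t=F_\beta^t-\sum_{j<t}F_\beta^{t-1-j}\beta B\Lambda F_L^j.$$
Multiply by $\Lambda$ and bound the partial sums to obtain $\sum_t\|\Lambda F_L^t\|\le6J^{19/2}$. Substituting back gives $\sum_t\|F_L^t\|\le3J^{3/2}(1+6J^{21/2})\le J^{13}$. ∎

The two lemmas alternate across the stages, and the restart rule removes the assumption on the disturbance.

**Proposition 2** (Cost of Anneal). If $\|\Theta\|,\|P\|\le J$ and $J\ge100$, then for all $x_0$ and $w$, Anneal$(m,J)$ gives
$$\|z\|^2\le\exp(c\,m\ln^2J)\,\big(|x_0|^2+\|w\|^2\big).$$

*Proof.* First run one round without the restart rule, with disturbance energy at most $\rho^2$. We have $T_s\le J^3$ and $\beta_s^{T_s}\mathrm e^{-T_s/(2J)}\le J^{-26}$ for every $s$.

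Lemma 3 applies at stage $0$, where $L=0$ and $T_0=1$. If it applies at stage $s<\bar s$, Lemma 4 gives $\|(A-BL)^t\|\le J^{13}\beta_s^{-t}\le J^{65}$ for $t\le2T_s$. So it applies at stage $s+1$.

Let $a=\rho M^{(m+1)(\bar s+1)}$. The stages together cost at most $2a^2$. By Lemma 4 with $\beta=1$, the rest of the round costs at most $J^{42}(a^2+\rho^2)$. The total is at most $\Gamma_0\rho^2$.

Now restore the restart rule. By causality, a round with $\rho>0$ can end only if its disturbance energy $\omega$ exceeds $\rho^2$. The next round then starts from a state of norm at most
$$J\sqrt{\Gamma_0}\,\rho+\sqrt\omega\le2J\sqrt{\Gamma_0\omega}.$$
The same bound holds when $\rho=0$. Every round costs at most $\Gamma_0$ times its squared initial norm. Summing over rounds gives the factor $4J^2\Gamma_0^2$, whose logarithm is $O(m\ln^2J)$. ∎

We can now prove the main results. The first gives the exact rate under full actuation.

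**Theorem 1** (Exact exponential rate). Let Assumptions 1 and 2 hold. Suppose that $B$ has full row rank and $\|B^+\|\le J$, and let $\rho_0^2\ge|x_0|^2+\|w\|^2$. Then Algorithm 1 with $\rho=72E^2J^4\rho_0$ satisfies
$$\|z\|^2\le(EJ)^c\ \mathrm e^{\mathcal E/\mathrm e}\ \rho_0^2 .$$
If $w=0$, the same bound holds with $\rho=\rho_0=|x_0|$, so the algorithm needs neither $E$ nor $J$.

*Proof.* Let $F=A-BK_0$ and $\Omega_0=\Delta^\top H\Delta$. Taking $u=-K_0x$ in (2) gives $F^\top PF-P\preceq\Omega_0-I$. Put $\vartheta=1-1/(2E)$. Then (6) holds with
$$S=6EP,\qquad\Omega=6E(\Omega_0-\vartheta I)_+ .$$
The eigenvalues $\omega_i$ of $\Omega_0$ sum to at most $\mathcal E$, by Lemma 1. Since $P\succeq I$ and $\ln s\le s/\mathrm e$,
$$\mathcal D\le\prod_i\max\{1,1+\omega_i-\vartheta\}\le\prod_i\max\{1,\omega_i/\vartheta\}\le\exp\frac{\mathcal E}{\mathrm e\vartheta}\le\exp\frac{\mathcal E+1}{\mathrm e}.$$
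Proposition 1 with $\kappa=6EJ^2$ now bounds $\|x\|^2$ for either choice of $\rho$. The identity
$$u_t=-K_0x_t-B^+(Fx_t+w_t-x_{t+1})$$
gives the corresponding bound on $\|u\|^2$. ∎

The second result covers every stabilizable realization, with both matrices unknown.

**Theorem 2** (Adaptation to a general realization). Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\|z\|^2\le\Gamma\,\big(|x_0|^2+\|w\|^2\big),\qquad\ln\Gamma\le c\,\min\Big\{m,\ E\ln\frac J\delta\Big\}\ln^2\frac{mJ}\delta,$$
simultaneously for all $x_0$ and $w$.

*Proof.* If $r\ge m$, apply Proposition 2. Otherwise, on the event of Lemma 2, apply it to the sketched system with parameters $(r,\chi^{17})$. Then use $|z_t|^2\le(1+J^2+\chi^2)(|x_t|^2+|\tilde u_t|^2)$. The event does not depend on $x_0$ or $w$. ∎

**Remark 2.** Suppose $w=0$, $x_0\ne0$, and $(A,B)$ is controllable, as in [3]. On the event in Theorem 2, no restart occurs and the final gain is stabilizing. An arbitrarily small persistently exciting signal then determines $(A,B)$ exactly [22]. Theorem 2 therefore bounds the entire cost of reaching the optimal gain.

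Both theorems refer to the gap on the new realization. The following corollary replaces it by the quantity minimized during training.

**Corollary 1** (From training to an unseen realization). Draw $V\ge2$ training realizations and one new realization independently from the same distribution. Let $K_0$ be any function of the training realizations. Suppose that Assumption 1 and $\|H\|\le h$ hold almost surely. Define
$$g=\mathbb E\Big[\frac1V\sum_{i=1}^V\big(C_{\lambda,i}(K_0)-C_i(K_i^*)\big)\Big],\qquad E=1+\frac{10h(1+2/\lambda)\,g}{\delta}.$$
Then the bound of Theorem 2 holds on the new realization with probability at least $1-2\delta$. Under the actuation hypothesis of Theorem 1, its bound holds with $E$ in place of $\mathcal E$ with probability at least $1-\delta$.

*Proof.* Put $b=\mathbb E\big[V^{-1}\sum_i\|K_i^*-K_0\|_F^2\big]$. Lemma 1 and $H\succeq I$ give $b\le(1+2/\lambda)g$.

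Averaging $\|K_i^*-K_j^*\|_F^2\le2\|K_i^*-K_0\|_F^2+2\|K_j^*-K_0\|_F^2$ over $i\ne j$ shows that two independent optimal gains have mean squared distance at most $4b$. For the new optimal gain $K^*$,
$$\mathbb E\|K^*-K_0\|_F^2\le\frac2V\sum_i\mathbb E\big[\|K^*-K_i^*\|_F^2+\|K_i^*-K_0\|_F^2\big]\le10b.$$
By Markov's inequality, $\|H\|\|\Delta\|_F^2\le E$ with probability at least $1-\delta$. This is the only consequence of Assumption 2 used in the proofs. ∎

## IV. Worst-Case Examples

This section shows analytically that the exponents above are necessary. We first construct two uncertain families, and then compare the bounds with those of other approaches.

### A. Uncertain linear systems

Both families reveal one new direction per time step, an idea due to Chen and Hazan [7]. We calibrate it to the envelope gap. The second family gives the exact constant.

**Theorem 3** (Lower bounds). Fix $\lambda>0$ and $E\ge1$. Let $n=m$, $K_0=0$, and $x_0=e_1$. In each case below, the realizations satisfy Assumptions 1 and 2, and $B$ is a known multiple of $I$ with $\|B^+\|\le1$.

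**(a)** Let $k=\min\{m,\lfloor E/48\rfloor\}\ge8$ and $J\ge\max\{100,\sqrt{33+\lambda}\}$. There is a distribution of realizations, with $w=0$, on which every randomized controller has $\|z\|^2\ge2^{\lfloor k/4\rfloor}$ with probability at least $1-2^{-\lfloor k/4\rfloor}$.

**(b)** Let $k=\lfloor(E-1)/\mathrm e\rfloor\ge1$ and $J\ge\max\{100,5\sqrt{(1+\lambda)E}\}$. If $m\ge2k+1$, every deterministic controller has $\|z\|^2\ge\mathrm e^k$ on some realization with $w=0$. Against any randomized controller, there are a random realization and a disturbance for which $\|w\|\le1$ and $\|z\|^2\ge\mathrm e^k/4$, with probability tending to one as $m\to\infty$.

*Proof.* Suppose that $B=bI$, $\|A\|\le\sigma$, and $\|A\|_F^2=\sigma^2k$. Cancelling the state in one step gives $P\preceq(1+\sigma^2/b^2)I$. Hence $b^2I\preceq H\preceq(1+b^2+\sigma^2)I$ and $\|K^*\|_F\le\|A\|_F/b$. By Lemma 1,
$$\mathcal E\le\Big(1+\frac\lambda{2b^2}\Big)\Big(1+\frac{1+\sigma^2}{b^2}\Big)\sigma^2k. \tag{13}$$

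(a) Take $b^2=17+\lambda$ and $A=\mathrm{diag}(4O,0)$, where $O$ is a Haar orthogonal $k\times k$ matrix. Assumption 1 holds, and (13) gives $\mathcal E\le48k\le E$.

Fix the controller's random seed. The last $m-k$ coordinates carry no information about $O$, so we restrict states and inputs to the first $k$. Let $d_tq_t$, with $|q_t|=1$, be the component of $x_t$ orthogonal to $x_0,\dots,x_{t-1}$. Then $d_0=1$.

The history at time $t$ reveals $O$ only on the span of $x_0,\dots,x_{t-1}$. Given this history, $Oq_t$ is uniform on the unit sphere of the $(k-t)$-dimensional space orthogonal to $Ox_0,\dots,Ox_{t-1}$.

Let $\Pi$ project onto the part of that space that is also orthogonal to $x_0,\dots,x_t$ and $u_t$. For $t<T:=\lfloor k/4\rfloor$, its rank is $s\ge k-2t-2\ge k/2$. Moreover,
$$d_{t+1}\ge|\Pi x_{t+1}|=4d_t|\Pi Oq_t|.$$
The inverse moment of the beta distribution gives
$$\mathbb E\big[\,|\Pi Oq_t|^{-2}\mid\text{history}\,\big]=\frac{k-t-2}{s-2}\le4.$$
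Thus $\mathbb E\,d_T^{-2}\le4^{-T}$. Markov's inequality and $|x_T|\ge d_T$ prove the claim.

(b) Take $\sigma^2=\mathrm e$, $b^2=20(1+\lambda)E$, and
$$A=\sigma\sum_{i=0}^{k-1}f_{i+1}f_i^\top,$$
where $f_0=e_1,f_1,\dots,f_k$ are orthonormal. Assumption 1 holds, and (13) gives $\mathcal E\le\mathrm ek+1\le E$. For $t<k$, present the controller with the states
$$x_{t+1}=\sigma\sum_{i\le t}(f_i^\top x_t)f_{i+1}+bu_t. \tag{14}$$
Then $u_t$ depends only on $f_0,\dots,f_t$ and the random seed, and
$$f_{t+1}^\top x_{t+1}=\sigma f_t^\top x_t+b\,f_{t+1}^\top u_t. \tag{15}$$
Recursion (14) is system (1) with $w_0=0$ and
$$w_t=-\sigma b\sum_{t<i<k}(f_i^\top u_{t-1})f_{i+1}\qquad(t\ge1).$$

Against a deterministic controller, choose $f_{t+1}$ orthogonal to $f_0,\dots,f_t$ and $u_0,\dots,u_t$. This is possible because $m\ge2k+1$. Then $w=0$, and (15) gives $|x_k|^2\ge\mathrm e^k$.

Against a randomized controller, draw the frame $f_1,\dots,f_k$ uniformly in $e_1^\perp$. If some input has $|u_t|^2>\mathrm e^k$, the cost bound already holds, and we set the disturbance to zero from then on. Until that happens, the conditional second moment of $f_i^\top u_t$ is at most $\mathrm e^k/(m-k)$ for $i>t$. These finitely many inner products tend to zero in probability as $m\to\infty$. So does $\|w\|$, and (15) gives the claim. ∎

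Theorems 1 and 3(b) show that, over all dimensions and for $J$ as in part (b), the optimal price under known full actuation has logarithm
$$E/\mathrm e+O(\ln(EJ)).$$
Theorems 2 and 3(a) show that, in general, its logarithm is $\min\{m,E\}$ up to polylogarithmic factors.

### B. Comparison to other approaches

The controller in Theorem 3(a) may know the distribution of the realizations. Independent training realizations then provide no further information. The lower bound thus applies to MAML, to domain randomization, and to any other training method, even with unlimited data.

The gap can also be small when bounds based on unstable modes are large. For $n\ge3$, consider the single-input system
$$x^{(1)}_{t+1}=\frac{2x^{(n)}_t+u_t}{\sqrt n},\qquad x^{(i+1)}_{t+1}=x^{(i)}_t\ \ (1\le i\le n-2),\qquad x^{(n)}_{t+1}=\sqrt n\,x^{(n-1)}_t .$$
Since $A^n=2I$, all $n$ modes are unstable under $K_0=0$.

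The LQR problem splits into $n$ interleaved scalar problems. Cancelling each signal when it reaches the last coordinate gives $B^\top PB\le6$ and $\|P\|\le6n$. The optimal gain is a multiple of $e_n^\top$ with norm below $2$. Lemma 1 then gives $\mathcal E\le28(1+\lambda/2)$ for every $n$.

These bounds are unchanged if we append $m-1$ decoupled channels $x'_{t+1}=u'_t$ and apply unknown rotations to the states and inputs. For fixed $\lambda$ and $\delta$, Theorem 2 gives a price of $\exp(O(\ln^3(mn)))$. Bounds exponential in the state dimension or in the number of unstable modes are exponential in $n$ on this family.

## V. Conclusion

We showed that the Moreau envelope of the LQR cost determines the worst-case price of adapting a meta-policy to an unseen realization, including one that the meta-policy destabilizes. Under known full actuation we found the exact exponential rate, and the least-squares self-tuning regulator attains it. For general systems we determined the exponent up to polylogarithmic factors. These guarantees hold for any meta-policy and do not depend on how it was trained. The exact logarithmic factors in the general case remain open, as does a version of Algorithm 2 with practical constants.
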